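# Polylogarithmic Regret for Smoothed Online Resource Allocation in Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online resource allocation when serving a request takes one episode of a Markov decision process with unknown transitions. The reward and consumption functions of each request are drawn from an unknown distribution and revealed before service. The benchmark is a clairvoyant who knows the transition kernel and all $T$ requests, and the worst-case regret is of order $\sqrt T$. We show that this rate does not survive a small random perturbation of the kernel and the budgets. We give a polynomial-time algorithm that never exceeds a budget and has expected regret $O(\ln^3 T)$ on perturbed instances, with polynomial dependence on all other parameters. The bound is uniform over all request distributions, which are not perturbed, and it involves no gap, margin or nondegeneracy condition. The same algorithm has regret $O(\ln^2T)$ for almost every kernel and budget, and $\tilde O(\sqrt T)$ for all of them. On perturbed instances, every algorithm can be forced to incur $\Omega(\ln^2T)$ regret. Dual methods based on optimism can be forced to incur $\Omega(\sqrt T)$, however they set their prices.

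## 1 INTRODUCTION

We consider a decision-maker who spends fixed stocks of $m$ resources on a stream of $T$ requests. Serving a request takes several stages, as in a course of treatment or a recommendation session, and the effect of each action on the customer has to be learned. Lee, Overman and Lee (2023) modeled this by an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. In their *observe-then-decide* regime, each request arrives with its own reward and consumption functions, drawn from an arbitrary distribution. For one resource with budget $TH\rho$, they proved that an optimistic dual method has regret $\tilde O(\rho^{-1}H^{3/2}S\sqrt{AT})$ against the clairvoyant. The dependence on $T$ is optimal in the worst case, up to logarithms (Domingues et al., 2021).

Much smaller regret is known for simpler allocation problems. When service is one action with a known outcome, re-solving a fluid relaxation gives constant or polylogarithmic regret for finitely many request types or for regular distributions (Jasin and Kumar, 2012; Arlotto and Gurvich, 2019; Vera and Banerjee, 2021; Li and Ye, 2022). Degenerate continuous instances can still force polynomial regret (Zhang, 2026). When outcomes have to be learned, logarithmic bounds are known for bandits with knapsacks (Flajolet and Jaillet, 2015; Sankararaman and Slivkins, 2021; Li, Sun and Ye, 2021), for a single constrained MDP (Jiang and Ye, 2024), and for finitely many request types with an observable source of noise (Chen et al., 2024). These bounds depend on the gaps or the conditioning of a finite linear program.

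The closest of these works, Li, Sun and Ye (2021) and Chen et al. (2024), point out that a slight perturbation makes a linear program nondegenerate. This does not tell us whether $\sqrt T$ regret is typical in the multi-stage problem. Their bounds grow with the inverse square of a gap, which can have infinite mean under perturbation. More seriously, with infinitely many request types there need not be any gap, and the bounds of Chen et al. for continuous requests are at least of order $\sqrt T$.

We answer the question by smoothed analysis (Spielman and Teng, 2004). An adversary chooses the instance, and then the kernel and the budgets are perturbed once. In contrast to smoothed contextual bandits (Kannan et al., 2018), no noise is added to the requests. Their distribution may have atoms, singular parts and near-ties at every scale, and it may depend on $T$.

**Our Contributions.** We prove that the smoothed regret is $O(\ln^3T)$ for every request distribution (Theorem 1). The hidden factor is polynomial in $S,A,H,m$ and the inverse sizes of the budget rates and the perturbation. To our knowledge, this is the first polylogarithmic bound for the observe-then-decide regime. The algorithm does not know the perturbation. It also has regret $O(\ln^2T)$ for almost every kernel and budget, and $\tilde O(\sqrt T)$ in the worst case (Theorem 2).

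We complement this with two lower bounds. The first, a form of a result of Lai (1987), shows that Theorem 1 is tight in $T$ up to one logarithm (Theorem 3). The second shows that a different exploration principle is needed: optimistic dual methods incur $\Omega(\sqrt T)$ regret on an open set of kernels and budgets (Theorem 4). They evaluate different requests under different kernels, and this misranks requests that compete for the same resources.

Our algorithm evaluates all requests under one kernel, obtained by moving the empirical kernel in one random coordinate direction. Each direction has its own price vector, and a quadratic penalty couples the prices. The analysis bounds the loss in an episode by second differences of a penalized value function. A change of variables in the budget then shows that these second differences are small on average.

Coordinate perturbations are related to the $\ell_1$ confidence sets of Dani, Hayes and Kakade (2008) and to linear Thompson sampling (Abeille and Lazaric, 2017). The budget control follows the re-solving literature above. The change of variables comes from augmented Lagrangians and monotone operators (Rockafellar, 1976; Minty, 1962).

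## 2 PROBLEM SETTING

**Episodic MDP with Budgets.** There are $S\ge2$ states, $A$ actions, $H$ steps and a known initial distribution. Let $\mathcal X$ be the set of triples $x=(s,a,h)$ such that action $a$ is available in state $s$ at step $h$. The kernel $P$ has one row $P(\cdot\mid x)$ for each $x\in\mathcal X$. Rows at step $H$ are irrelevant, and we take them to be point masses. Neither $P$ nor its support is known.

A *request* $\gamma=(f,g)$ consists of a reward function $f:\mathcal X\to[0,1]$ and a consumption function $g:\mathcal X\to[0,1]^m$. The requests $\gamma_1,\dots,\gamma_T$ are i.i.d. from an unknown distribution $\mathcal D$. The total consumption must be at most $TH\rho$ with probability one, where $T\ge2$ and $\rho\in[\rho_0,1]^m$ are known and $\rho_0>0$.

A *policy* is a distribution over the deterministic Markov policies and the option of declining the request. Declining earns and consumes nothing. It is the void action of Balseiro, Lu and Mirrokni (2023). Lee et al. use it only after stopping, whereas we let both the algorithm and the benchmark use it on any request.

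The occupancy measure $q^{P,\pi}(x)$ is the probability that policy $\pi$ visits $x$ under $P$. The occupancy measures form a flow polytope $\Delta(P)$ that contains $0$. Each $q\in\Delta(P)$ induces a policy in the usual way.

**Observe-then-decide Regime.** The decision-maker sees $\gamma_t$, chooses a policy, and observes the trajectory. The benchmark and the regret are

$$\mathrm{OPT}=\max_{q_1,\dots,q_T\in\Delta(P)}\Big\{\sum_t\langle f_t,q_t\rangle:\ \sum_t\langle g_t,q_t\rangle\le TH\rho\Big\},\qquad \mathrm{Regret}_T(P,\rho)=\mathbb E[\mathrm{OPT}-\mathrm{Reward}\mid P,\rho].$$

**Smooth Instances.** A *direction* is a triple $j=(x_j,s',s'')$ with $x_j\in\mathcal X$ and $s'\ne s''$. Let $v_j$ be the array that equals $1$ at $(x_j,s')$, $-1$ at $(x_j,s'')$ and $0$ elsewhere. Let $\bar j$ be the reverse direction, and let $n\le S^3AH$ be the number of directions. Direction $j$ is *active* if $P(s'\mid x_j)$ and $P(s''\mid x_j)$ are both positive.

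A random pair $(P,\rho)$ is *$(\phi,\sigma)$-smooth* if the following conditions hold.

1. The vector $\rho$ is independent of $P$ and uniform on an axis-parallel cube of side $\sigma$ in $[\rho_0,1]^m$.
2. The support of $P$ is fixed. For each active $j=(x_j,s',s'')$, conditionally on the line $P+\mathbb Rv_j$, the entry $P(s'\mid x_j)$ has a density bounded by some $\phi_j$. Here $\phi_j$ may depend on the line, and $\mathbb E\phi_j\le\phi$.

For example, let $P=(1-\sigma)P^0+\sigma U$, where $P^0$ is arbitrary and the rows of $U$ are independent uniform distributions on the simplices over the supports of the rows of $P^0$. Then $\phi_j=\sigma^{-1}(U(s'\mid x_j)+U(s''\mid x_j))^{-1}$, and we may take $\phi=S/\sigma$. Deterministic transitions stay deterministic, so the perturbation need not make any state easy to reach.

**Conventions.** From now on, $O(\cdot)$ hides a fixed polynomial in $S,A,H,m,1/\rho_0,1/\sigma$, and no dependence on $\mathcal D$, $P$ or $T$. In statements about nonrandom instances we set $\sigma=1$. The norm $\|\cdot\|$ is Euclidean. We put

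$$\iota=2\ln(2mSAHT),\qquad C=48n^2,\qquad K_1=16SH^2C^2,\qquad K_2=2mnK_1^2,$$

and let $\mathcal W$ be the set of powers of two in $[1/T,1]$.

## 3 FORMULATION

### 3.1 Plans and Prices

A *plan* $z=(\pi,d)$ consists of a measurable map $\pi$ from requests to policies and a vector $d\in\mathbb R_+^m$ of resources to be written off. With $\gamma=(f,g)\sim\mathcal D$, define

$$F_P(z)=\tfrac1H\mathbb E\langle f,q^{P,\pi(\gamma)}\rangle,\qquad G_P(z)=\tfrac1H\mathbb E\langle g,q^{P,\pi(\gamma)}\rangle+d,\qquad \bar q_z=\mathbb E\,q^{P,\pi(\gamma)}.$$

We omit the subscript $P$ for the true kernel. The *fluid value* of $b\in\mathbb R^m_+$ is $\Phi(b)=\sup\{F(z):G(z)=b\}$. Plans can be mixed and $d$ can be increased, so $\Phi$ is concave and nondecreasing, with values in $[0,1]$.

Let $\lambda^*$ be the supergradient of $\Phi$ at $\rho$ of least norm. The *excess* and the *loss* of a plan are

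$$e(z)=G(z)-\rho,\qquad c(z)=\Phi(\rho)-F(z)+\lambda^*\cdot e(z).$$

**Lemma 3.1.** *We have $\lambda^*\ge0$, $\|\lambda^*\|_1\le1/\rho_0$, $c(z)\ge0$ for every plan $z$, and $\mathbb E[\mathrm{OPT}\mid P,\rho]\le TH\Phi(\rho)$.*

A trajectory uses each row at most once. Hence $F_{P+\xi v_j}(z)$ and $G_{P+\xi v_j}(z)$ are affine in $\xi$, and we extend them to all real $\xi$. Their slopes are denoted by $\partial_jF(z)$ and $\partial_jG(z)$. The number $\bar q_z(x_j)$ is constant along this line, and only trajectories through $x_j$ are affected. Therefore

$$|\partial_jF(z)|\le\bar q_z(x_j),\qquad\|\partial_jG(z)\|_\infty\le\bar q_z(x_j).\tag{1}$$

### 3.2 Confidence Radii and Perturbed Kernels

Let $N_t(x)$ be the number of visits to $x$ before episode $t$. Let $\bar P_t$ be the empirical kernel, with unvisited rows set to be uniform. Put $r_t(x)=\min\{1,\sqrt{\iota/N_t(x)}\}$.

**Lemma 3.2.** *With probability at least $1-1/T$, for all $t\le T$, $x$ and $s'$,*

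$$\Big|\sqrt{\bar P_t(s'\mid x)}-\sqrt{P(s'\mid x)}\Big|\le r_t(x).\tag{2}$$

For $j=(x,s',s'')$, let $\underline p=\min\{\bar P_t(s'\mid x),\bar P_t(s''\mid x)\}$. If $\sqrt{\underline p}<Cr_t(x)$, set $w_{t,j}=0$. Otherwise, let $w_{t,j}$ be the largest power of two not exceeding $Cr_t(x)\sqrt{\underline p}$. Then $w_{t,j}=w_{t,\bar j}\le\underline p$, so

$$P_t^j=\bar P_t+w_{t,j}v_j$$

is a kernel. If $w_{t,j}>0$, then $w_{t,j}\in\mathcal W$, and $j$ is active because both successors have been observed.

The next lemma expands the value of a plan under $P_t^j$ around the true kernel. We drop the index $t$ and write

$$R(z)=\mathbb E\langle r^2,q^{P,\pi(\gamma)}\rangle,\qquad R^j(z)=\mathbb E\langle r^2,q^{P^j,\pi(\gamma)}\rangle.$$

**Lemma 3.3.** *Suppose that (2) holds at episode $t$. There are numbers $\alpha_k$ with $\sum_k|\alpha_k|\le1/(8n)$ such that, with $D_j=w_j\partial_j+\sum_k\alpha_kw_k\partial_k$, the following hold for every direction $j$ and plan $z$.*

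*(a) $|F_{P^j}(z)-F(z)-D_jF(z)|\le K_1R(z)$, and likewise for each coordinate of $G$.*

*(b) $R(z)/K_1\le R^j(z)\le K_1R(z)$.*

*(c) $\|w_j\partial_jG(z)\|_\infty\le C\sqrt{R(z)}$ and $\|D_jG(z)\|_\infty\le2C\sqrt{R(z)}$.*

## 4 COUPLED DUAL METHOD

Let $\beta_t(x)=K_2Hr_t(x)^2$. This bonus is of order $1/N_t(x)$ and serves only to cancel second-order errors. For a request $\gamma$ and a price $\lambda\in\mathbb R^m_+$, let $q_{t,j}(\gamma,\lambda)$ be the unique solution of

$$\max_{q\in\Delta(P_t^j)}\ \big\langle f+\beta_t-\lambda\cdot(g-\beta_t\mathbf 1),\,q\big\rangle-\frac{\|q\|^2}{2T}.\tag{3}$$

Let $L_{t,j}(\lambda)$ be $1/H$ times the average of the value (3) over $\gamma_0,\gamma_1,\dots,\gamma_{t-1}$, where $\gamma_0=(0,0)$. This function is nonnegative, convex and differentiable.

**Algorithm 1.** Set $B_1=T\rho$. For $t=1,\dots,T$:

1. **(Budget check)** Let $b_t=B_t/(T-t+1)$. If $\|b_t-\rho\|_\infty>\frac12\min_i\rho_i$ or $\min_iB_{t,i}<1$, stop and decline all remaining requests.

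2. **(Dual update)** Let $(\lambda_{t,j})_j$ minimize
$$\sum_j\Big(L_{t,j}(\lambda_j)+\lambda_j\cdot b_t+\tfrac12\|\lambda_j-\bar\lambda\|^2\Big),\qquad\bar\lambda=\frac1n\sum_j\lambda_j,\tag{4}$$
over $\lambda_j\in\mathbb R_+^m$. Set $d_{t,j}=\nabla L_{t,j}(\lambda_{t,j})+b_t+\lambda_{t,j}-\bar\lambda_t$.

3. **(Policy execution)** Observe $\gamma_t$, draw a direction $j$ uniformly, and run the policy induced by $q_{t,j}(\gamma_t,\lambda_{t,j})$.

4. **(Budget update)** Set $B_{t+1}=B_t-Y_t$, where $Y_t$ is $d_{t,j}$ plus $1/H$ times the consumption in the episode.

The vector $d_{t,j}$ is the gradient of (4) in $\lambda_j$, so optimality gives

$$d_{t,j}\ge0,\qquad\lambda_{t,j}\cdot d_{t,j}=0.\tag{5}$$

Thus the true remaining stock is at least $HB_t$, and Step 1 ensures that no budget is exceeded. Comparing with zero prices gives $\sum_j\lambda_{t,j}\cdot b_t\le n(1+K_2H)$, so $\lambda_{t,j}$ and $d_{t,j}$ are always $O(1)$. After dualizing (3), problem (4) is a convex quadratic program of size polynomial in $t,S,A,H,m$.

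The algorithm has the following guarantees.

**Theorem 1.** *For every request distribution $\mathcal D$ and every $(\phi,\sigma)$-smooth pair $(P,\rho)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}_T(P,\rho)=O\big((1+\phi)\ln^3T\big).$$

**Theorem 2.** *Fix any $\mathcal D$. Algorithm 1 satisfies $\mathrm{Regret}_T(P,\rho)=O(\sqrt T\ln^2T)$ for every $(P,\rho)$. Moreover, for every support and Lebesgue-almost every pair of a kernel with that support and a vector $\rho\in(0,1]^m$,*

$$\sup_{T\ge2}\ \mathrm{Regret}_T(P,\rho)/\ln^2T<\infty.$$

Neither perturbation can be dropped from Theorem 1. Without perturbing $P$, the $\Omega(\sqrt T)$ bound of Domingues et al. (2021) applies with $g=0$. Without perturbing $\rho$, the multisecretary problem, where $H=1$, has $\Omega(\sqrt T)$ regret for suitable distributions (Arlotto and Gurvich, 2019).

Theorem 1 also extends to the *decide-then-observe* regime of Lee et al. There $\gamma_t$ is seen only after the episode, possibly only along the trajectory. The benchmark is the best fixed policy with expected consumption at most $H\rho$ per episode. Regard each entry $\theta$ of $\mathbb E(f_t,g_t)$ as an additional row $(\theta,1-\theta)$ of the kernel.

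**Corollary 1.** *If this enlarged kernel and $\rho$ are $(\phi,\sigma)$-smooth, then expected regret $O((1+\phi)\ln^3T)$ is attainable in the decide-then-observe regime.*

The dependence on $T$ in Theorem 1 is nearly optimal, as the next result shows. We do not close the remaining gap of $\ln T$, and our polynomial factors are large and not optimized.

**Theorem 3** (cf. Lai, 1987)**.** *There are a distribution $\mathcal D$ and a $(2,\frac12)$-smooth pair with $S=A=H=2$ and $m=1$ on which every algorithm has expected regret $\Omega(\ln^2T)$.*

Finally, call an algorithm an *optimistic dual method* if it acts as follows until it stops for good. Before seeing $\gamma_t$, it chooses a price $\lambda_t$ and a closed set $\mathcal P_t$ of kernels, by any rule. It then runs a policy that maximizes $\max_{P'\in\mathcal P_t}\langle f_t-\lambda_t\cdot g_t,q^{P',\pi}\rangle$.

**Theorem 4.** *For each $T$, there is a distribution $\mathcal D$ on three requests, with $S=H=m=2$, $A=1$ and one unknown transition probability $\theta$, for which the following holds. Let $\theta\in[\frac14,\frac34]$ and $\rho\in[\frac1{10},\frac19]^2$. Consider an optimistic dual method such that, with probability $1-o(1)$, every $\mathcal P_t$ contains two values of $\theta$ at distance at least $T^{-1/2}$. Then its regret is at least $\sqrt T/40$ for large $T$.*

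This covers the multi-resource form of the algorithm of Lee et al., and it still applies if the dual update is replaced by re-solving.

## 5 REGRET ANALYSIS

Fix $(P,\rho)$, and let $\tau$ be the number of episodes before Algorithm 1 stops. For $t\le\tau$, let $z_{t,j}$ be the plan that answers $\gamma$ with the policy induced by $q_{t,j}(\gamma,\lambda_{t,j})$ and writes off $d_{t,j}$. Given the past, episode $t$ has expected reward $\frac Hn\sum_jF(z_{t,j})$, and $Y_t$ has mean $\frac1n\sum_jG(z_{t,j})$.

Substitute $F=\Phi(\rho)-c+\lambda^*\cdot e$, and note that $\sum_{t\le\tau}(Y_t-\rho)=(T-\tau)\rho-B_{\tau+1}$. With Lemma 3.1, this gives

$$\frac{\mathrm{Regret}_T}{H}\le\mathbb E\Big[\underbrace{T-\tau+\lambda^*\cdot B_{\tau+1}}_{\text{(I)}}+\underbrace{\frac1n\sum_{t\le\tau}\sum_jc(z_{t,j})}_{\text{(II)}}\Big].\tag{6}$$

Term (I) is the cost of stopping early, and term (II) is the cost of using the wrong plans.

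### 5.1 Tracking the Budget

Define

$$\zeta_t^2=\frac\iota t+\sum_jR_t(z_{t,j}),\qquad\epsilon_t^2=\zeta_t^2+\|b_t-\rho\|^2.$$

Let $p_{t,j}$ be the smallest element of $\mathcal W$ that is at least $\bar q_z(x_j)$ for both $z=z_{t,j}$ and $z=z_{t,\bar j}$.

**Lemma 5.1.** *There is an event $\mathcal E$ of probability $1-O(1/T)$ on which (2) and the following hold.*

*(a) $G(z_{t,j})=b_t+\lambda_{t,j}-\bar\lambda_t+O(\zeta_t)$ for all $t\le\tau$ and all $j$.*

*(b) $\sum_{t\le\tau}\epsilon_t^2=O(\iota^2)$ and $T-\tau=O(\iota^2)$.*

*(c) $\sum_{t\le\tau:\,w_{t,j}=w}p_{t,j}w^2=O(\min\{\iota,Tw^2\})$ for all $j$ and all $w\in\mathcal W$.*

### 5.2 Loss in One Episode

The following lemma takes the place of optimism. Its function $V$ represents the estimation error.

**Lemma 5.2.** *Let $\mathcal L$ and $U_j$, one for each direction, be real functions on a set, with $U_{\bar j}=-U_j$. Let $V=\sum_k\alpha_kU_k$, where $\sum_k|\alpha_k|\le1/(8n)$. If each $z_j$ maximizes $\mathcal L+V+U_j$ up to an additive error $\eta$, then*

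$$\sum_j\big(\sup\mathcal L-\mathcal L(z_j)\big)\le2\sum_jU_j(z_j)+2n\eta.$$

Since $2\sum_jU_j(z_j)=\sum_j(U_j(z_j)-U_j(z_{\bar j}))$, the loss is small unless opposite perturbations lead to very different plans. We detect such a difference through the curvature of a penalized value function. Let

$$\kappa=\sigma\rho_0/m,\qquad y=\rho-\kappa\lambda^*,$$

and define

$$\psi_{j,p}(\xi)=\sup\Big\{F_{P+\xi v_j}(z)-\frac1{2\kappa}\|G_{P+\xi v_j}(z)-y\|^2:\ \bar q_z(x_j)\le p\Big\},$$

$$\omega_j(w,p)=\big[\psi_{j,p}(8w/\kappa)+\psi_{j,p}(-8w/\kappa)-2\psi_{j,1}(0)\big]_+.$$

Write $u_j(z)=\partial_jF(z)-\lambda^*\cdot\partial_jG(z)$.

**Lemma 5.3.** *If $\bar q_z(x_j)\le p$ and $\bar q_{z'}(x_j)\le p$, then for $w>0$,*

$$w\big(u_j(z)-u_j(z')\big)\le\tfrac18\big(c(z)+c(z')+\|e(z)\|^2+\|e(z')\|^2+\omega_j(w,p)\big)+O(w^2p^2).$$

The curvature in the budget is measured by

$$\omega_0(\epsilon)=\sum_{i=1}^m\big(2\Phi(\rho)-\Phi(\rho+\epsilon\mathbf 1_i)-\Phi(\rho-\epsilon\mathbf 1_i)\big),$$

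where $\mathbf 1_i$ is the $i$th unit vector. With an empty supremum equal to $0$, put

$$\chi_0=\sup_{T^{-1/2}\le\epsilon\le\rho_0/2}\frac{\omega_0(\epsilon)}{\epsilon^2},\qquad\chi_j(w)=\max_{p\in\mathcal W}\frac{\omega_j(w,p)}{pw^2}.$$

These numbers depend on the instance and on $T$, but not on the run of the algorithm.

**Lemma 5.4.** *On $\mathcal E$, for every $t\le\tau$,*

$$\sum_jc(z_{t,j})=O\Big((1+\chi_0)\epsilon_t^2+\sum_{j:\,w_{t,j}>0}p_{t,j}w_{t,j}^2\,\chi_j(w_{t,j})\Big).$$

### 5.3 Averaging over the Instance

Only the next lemma uses the smoothness of the instance.

**Lemma 5.5.** *For every $\mathcal D$, every active $j$ and every $w\in\mathcal W$, the following hold.*

*(a) For every instance, $\chi_0=O(\sqrt T)$ and $\chi_j(w)=O(1/w)$.*

*(b) For a $(\phi,\sigma)$-smooth pair, $\mathbb E\chi_0=O(\ln T)$ and $\mathbb E\chi_j(w)=O(\phi\ln T)$.*

*(c) For almost every $(P,\rho)$ with a given support, $\chi_0$ and $\chi_j(w)$ are bounded uniformly in $T$ and $w$.*

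## A MISSING PROOFS FOR SECTION 3

The standard facts (F1)–(F4) used below are stated in Appendix E.

**Proof of Lemma 3.1.** Monotonicity gives $\lambda^*\ge0$, and concavity gives $\lambda^*\cdot\rho\le\Phi(\rho)-\Phi(0)\le1$. Next, $F(z)\le\Phi(G(z))\le\Phi(\rho)+\lambda^*\cdot e(z)$, so $c(z)\ge0$.

Let $z$ be the plan with $d=0$ that maximizes $\langle f-\lambda^*\cdot g,q\rangle$ for each request. By weak duality, $\mathbb E[\mathrm{OPT}]\le TH(F(z)-\lambda^*\cdot e(z))\le TH\Phi(\rho)$. ∎

**Proof of Lemma 3.2.** Apply (F1) to the first $N$ transitions out of $x$, and take a union bound over $x$, $s'$ and $N\le T$. The failure probability is at most $2S^2AHT\exp(-\iota)\le1/T$. ∎

**Proof of Lemma 3.3.** We first decompose the estimation error. For each row $x$, let $s_x$ be a most likely successor under $\bar P$. Then $\bar P-P$ is the sum, over the directions $k=(x,s',s_x)$, of $(\bar P-P)(s'\mid x)\,v_k$. For these directions $\underline p=\bar P(s'\mid x)$, so (2) gives

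$$|(\bar P-P)(s'\mid x)|\le r(x)\big(2\sqrt{\underline p}+r(x)\big).$$

If $w_k>0$, this is at most $3r(x)\sqrt{\underline p}\le6w_k/C$, and we write the coefficient as $\alpha_kw_k$. All other $\alpha_k$ are set to zero, so $\sum_k|\alpha_k|\le6n/C=1/(8n)$. If $w_k=0$, the coefficient is at most $3Cr(x)^2$ in absolute value. By (1), the derivative of $F(z)$ along $P^j-P$ therefore differs from $D_jF(z)$ by at most $3SC\,R(z)$. The same holds for each coordinate of $G$.

Part (c) follows from (1), $w_k\le Cr(x_k)$ and $\bar q_z\le1$.

Parts (a) and (b) are preserved by averaging, so we fix a request and a deterministic policy. Let $\mu,\mu'$ be its trajectory laws under $P,P^j$, and let $q,q'$ be its occupancy measures. Put $R=\langle r^2,q\rangle$ and $R'=\langle r^2,q'\rangle$.

Write $\mathsf h(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|$ for the Hellinger distance. Moving mass $w_j$ changes the square root of an entry by at most $w_j/\sqrt{\underline p}\le Cr(x_j)$. Together with (2), this gives

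$$\mathsf h\big(P(\cdot\mid x),P^j(\cdot\mid x)\big)^2\le K_0r(x)^2,\qquad K_0=4SC^2.$$

Replace $P$ by $P^j$ one step at a time, from the last step to the first. The replacement at step $h$ moves the trajectory law by a squared distance of at most $K_0\sum_{x\text{ at step }h}q(x)r(x)^2$. By the triangle and Cauchy–Schwarz inequalities, $\mathsf h^2:=\mathsf h(\mu,\mu')^2\le HK_0R$.

The sum of $r^2$ along a trajectory is at most $H$. Minkowski's inequality thus gives $\sqrt{R'}\le\sqrt R+\sqrt H\,\mathsf h\le2H\sqrt{K_0R}$. Since $K_1=4H^2K_0$, this is one half of (b). The other half follows by exchanging the two kernels.

For (a), let $\ell$ be $f$ or a coordinate of $g$, and let $J$ be its value-to-go function under $P$. For $x=(s,a,h)$, put

$$\delta(x)=\tfrac1H\sum_{s'}(P^j-P)(s'\mid x)\,J(s',h+1).$$

Total variation distance is at most Hellinger distance, so $|\delta(x)|\le\min\{1,\sqrt{K_0}\,r(x)\}$. Telescoping $J$ along a trajectory gives $\frac1H\langle\ell,q'-q\rangle=\langle\delta,q'\rangle$. The corresponding derivative at $P$ along $P^j-P$ is $\langle\delta,q\rangle$.

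Let $Z$ be the sum of $\delta$ along the trajectory. Then $|Z|\le H$ and $\mathbb E_\mu Z^2\le HK_0R$. From $\mu'-\mu=2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2$ we obtain

$$|\langle\delta,q'-q\rangle|=|\mathbb E_{\mu'}Z-\mathbb E_\mu Z|\le2\mathsf h\sqrt{\mathbb E_\mu Z^2}+H\mathsf h^2\le3H^2K_0R.$$

Adding the error $3SC\,R\le K_0R$ from the decomposition proves (a). ∎

## B MISSING PROOFS FOR SECTION 5

### B.1 Proof of Lemma 5.1

Let $\bar q_t=\frac1n\sum_j\bar q_{z_{t,j}}$ be the vector of conditional visit probabilities in episode $t\le\tau$. Let $\tilde Y_t$ be $Y_t$ minus its conditional mean. Set $\bar q_t$, $\tilde Y_t$ and $\zeta_t$ to zero for $t>\tau$.

Let $\mathcal E$ be the event that (2) and the following hold for all $t\le T$, $x$ and $j$, with (7) required for $t\le\tau$:

$$\Big\|\nabla L_{t,j}(\lambda_{t,j})+\tfrac1H\mathbb E_\gamma\langle g-\beta_t\mathbf 1,q_{t,j}(\gamma,\lambda_{t,j})\rangle\Big\|=O\big(\sqrt{\iota/t}\big),\tag{7}$$

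$$\sum_{k<t}\bar q_k(x)\le2N_t(x)+2\iota,\tag{8}$$

$$\Big\|\sum_{k<t}\frac{\tilde Y_k}{T-k}\Big\|=O\Big(\sqrt{\frac{\iota}{T-t+1}}\Big).\tag{9}$$

Each of these holds with probability $1-O(1/T)$, for the following reasons.

- For (7), $-\nabla L_{t,j}(\lambda)$ is the average of $\frac1H\langle g_k-\beta_t\mathbf 1,q_{t,j}(\gamma_k,\lambda)\rangle$ over $0\le k<t$. The summands are $O(1)$, and they are $O(T)$-Lipschitz in $\lambda$ because (3) is a Euclidean projection. The pair $(P_t^j,\beta_t)$ is determined by the table of transition counts, which takes at most $(T+1)^{S^2AH}$ values. Apply Hoeffding's inequality for each $t$, each $j$, each table, and each point of a $T^{-2}$-grid of the bounded price range. The logarithm of the number of cases is $O(\iota)$, and $\gamma_0$ contributes $O(1/t)$.
- For (8), apply the maximal inequality to the supermartingale $\exp(\frac12\sum_{k<t}\bar q_k(x)-N_t(x))$.
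- For (9), apply Azuma's inequality with $\tilde Y_k=O(1)$ and $\sum_{k<t}(T-k)^{-2}\le2/(T-t+1)$.

*Part (a).* By (7) and the definition of $d_{t,j}$,

$$G_{P_t^j}(z_{t,j})=b_t+\lambda_{t,j}-\bar\lambda_t+K_2R_t^j(z_{t,j})\mathbf 1+O\big(\sqrt{\iota/t}\big).$$

Now apply Lemma 3.3, noting that $R_t\le H$ and hence $R_t=O(\sqrt{R_t})$.

*Part (b).* Fix $x$ and let $Q_t=\sum_{k\le t}\bar q_k(x)$. By (8), $Q_t+1\le4(N_t(x)+\iota)$. Since $r_t(x)^2\le2\iota/(N_t(x)+\iota)$,

$$\sum_t\bar q_t(x)r_t(x)^2\le8\iota\sum_t\frac{Q_t-Q_{t-1}}{Q_t+1}\le8\iota\ln(T+1).$$

Hence $\sum_t\zeta_t^2=O(\iota^2)$.

Next, $b_{k+1}-b_k=(b_k-Y_k)/(T-k)$. Averaging (a) over $j$ shows that $Y_k$ has conditional mean $b_k+O(\zeta_k)$. By (9), for $t\le\min\{\tau+1,T\}$,

$$\|b_t-\rho\|=O\Big(\sum_{k<t}\frac{\zeta_k}{T-k}+\sqrt{\frac\iota{T-t+1}}\Big).\tag{10}$$

Then (F2) gives $\sum_{t\le\tau}\|b_t-\rho\|^2=O(\iota^2)$, which proves the first claim.

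By Cauchy–Schwarz, (10) is also $O(\iota/\sqrt{T-t+1})$. Suppose that the algorithm stops at $t=\tau+1\le T$. If $\|b_t-\rho\|_\infty>\frac12\min_i\rho_i$, it follows that $T-\tau=O(\iota^2)$. Otherwise some $i$ has $B_{t,i}<1$ and $b_{t,i}\ge\rho_0/2$, so $T-\tau\le2/\rho_0$.

*Part (c).* The bound $Tw^2$ is immediate. Let $t'$ be the last episode with $w_{t',j}=w$. Then $w\le Cr_{t'}(x_j)$, so $N_{t'}(x_j)\le C^2\iota/w^2$. Since $p_{t,j}\le2n\bar q_t(x_j)+2/T$, inequality (8) gives $\sum_{t\le t'}p_{t,j}=O(\iota/w^2)$. ∎

### B.2 Proof of Lemma 5.2

Take any $z^\circ$ with $\mathcal L(z^\circ)\ge\max_j\mathcal L(z_j)$, and subtract from each function its value at $z^\circ$. This changes neither the hypotheses nor $\sum_jU_j(z_j)$, because $\sum_jU_j=0$.

Let $\Gamma=\max_{i,j}U_j(z_i)=\max_{i,j}|U_j(z_i)|$, so that $|V(z_i)|\le\Gamma/(8n)$. Comparing $z_j$ with $z^\circ$ gives

$$0\le-\mathcal L(z_j)\le X_j:=U_j(z_j)+\frac\Gamma{8n}+\eta.$$

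Choose $i,j$ with $U_j(z_i)=\Gamma$. Comparing $z_j$ with $z_i$ gives $\mathcal L(z_i)+V(z_i)+\Gamma\le X_j$. Hence $\Gamma\le X_i+X_j+\Gamma/(8n)$, and so $\Gamma\le4X$, where $X=\sum_jX_j$. Therefore

$$X=\sum_jU_j(z_j)+\frac\Gamma8+n\eta\le\sum_jU_j(z_j)+\frac X2+n\eta.$$

Thus $\sum_j(\mathcal L(z^\circ)-\mathcal L(z_j))\le X\le2\sum_jU_j(z_j)+2n\eta$. Take the supremum over $z^\circ$. ∎

### B.3 Proof of Lemma 5.3

We have $G_{P+\xi v_j}(z)-y=e(z)+\xi\partial_jG(z)+\kappa\lambda^*$. Expanding the square, the objective in the definition of $\psi_{j,p}(\xi)$ equals

$$\Phi(\rho)-\frac\kappa2\|\lambda^*\|^2-c(z)+\xi u_j(z)-\frac1{2\kappa}\|e(z)+\xi\partial_jG(z)\|^2.$$

Since $c\ge0$, it follows that $\psi_{j,1}(0)\le\Phi(\rho)-\frac\kappa2\|\lambda^*\|^2$. By (1), every $z$ with $\bar q_z(x_j)\le p$ then satisfies

$$\xi u_j(z)\le c(z)+\frac{\|e(z)\|^2+m\xi^2p^2}{\kappa}+\psi_{j,p}(\xi)-\psi_{j,1}(0).$$

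Apply this to $z$ with $\xi=8w/\kappa$ and to $z'$ with $\xi=-8w/\kappa$. Add the two inequalities, multiply by $\kappa/8$, and use $\kappa\le1$. ∎

### B.4 Proof of Lemma 5.4

Drop the index $t$. Write $c_j=c(z_j)$, $e_j=e(z_j)$, $\mu_j=\lambda_j-\bar\lambda$ and $\nu=\bar\lambda-\lambda^*$. We have $\epsilon^2\ge1/T$ and $\epsilon^2\ge R(z_j)$. Lemma 5.1(a) gives

$$e_j=\mu_j+O(\epsilon),\qquad\sum_je_j=O(\epsilon).\tag{11}$$

We will apply Lemma 5.2, with the coefficients $\alpha_k$ of Lemma 3.3, to

$$\mathcal L(z)=F(z)-\bar\lambda\cdot e(z)-\tfrac12\|e(z)\|^2,\qquad U_j(z)=w_j\big(\partial_jF(z)-\bar\lambda\cdot\partial_jG(z)\big).$$

*Step 1: verifying the hypothesis.* Define

$$M_j=F_{P^j}-\lambda_j\cdot G_{P^j}+(1+\|\lambda_j\|_1)K_2R^j,\qquad M_j'=F-\lambda_j\cdot G+U_j+V.$$

By (3), (5) and $\|q\|^2\le H$, the plan $z_j$ maximizes $M_j$ over all plans up to $1/(2T)$.

We have $D_jF-\lambda_j\cdot D_jG=U_j+V-\mu_j\cdot D_jG$. By Lemma 3.3(c),

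$$|\mu_j\cdot D_jG(z)|\le2C\|\mu_j\|\sqrt{mR(z)}\le\frac{\|\mu_j\|^2}{32n}+32mnC^2R(z).$$

Also $K_2/K_1-K_1\ge32mnC^2$. Parts (a) and (b) of Lemma 3.3 therefore give, for every plan $z$,

$$-\frac{\|\mu_j\|^2}{32n}\le M_j(z)-M_j'(z)\le\frac{\|\mu_j\|^2}{32n}+O(R(z)).$$

Using the lower bound at an arbitrary plan and the upper bound at $z_j$, we see that $z_j$ maximizes $M_j'$ up to $\|\mu_j\|^2/(16n)+O(\epsilon^2)$.

Finally, $\mathcal L+V+U_j$ equals $M_j'-\frac12\|e(\cdot)-\mu_j\|^2$ plus a constant. By (11), the hypothesis of Lemma 5.2 holds with an error $\eta$ such that

$$2n\eta\le\tfrac18\max_j\|\mu_j\|^2+O(\epsilon^2)\le\tfrac14\sum_j\|e_j\|^2+O(\epsilon^2).$$

*Step 2: passing to the true price.* We have

$$\mathcal L(z_j)=\Phi(\rho)-c_j-\nu\cdot e_j-\tfrac12\|e_j\|^2,\qquad U_j(z_j)=w_ju_j(z_j)+O(\epsilon\|\nu\|_\infty),$$

where the second relation uses Lemma 3.3(c). By Lemma 5.2 and (11), there is $K=O(1)$ with $K\ge1$ such that

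$$n\big(\sup\mathcal L-\Phi(\rho)\big)+\sum_j\Big(c_j+\tfrac14\|e_j\|^2\Big)\le\sum_jw_j\big(u_j(z_j)-u_j(z_{\bar j})\big)+K\epsilon\|\nu\|_\infty+O(\epsilon^2).\tag{12}$$

If $K\epsilon>\rho_0/2$, the lemma holds because $c_j=O(1)$. Otherwise, choose a vector $\delta=\pm K\epsilon\mathbf 1_i$ with $-\nu\cdot\delta=K\epsilon\|\nu\|_\infty$. Restricting to plans with excess $\delta$ gives

$$\sup\mathcal L\ge\Phi(\rho+\delta)-\lambda^*\cdot\delta+K\epsilon\|\nu\|_\infty-\tfrac12K^2\epsilon^2.$$

Concavity gives $-\lambda^*\cdot\delta\ge\Phi(\rho-\delta)-\Phi(\rho)$. Hence

$$\sup\mathcal L-\Phi(\rho)\ge K\epsilon\|\nu\|_\infty-\omega_0(K\epsilon)-\tfrac12K^2\epsilon^2.$$

Substituting this into (12) removes $\nu$ and leaves

$$\sum_j\Big(c_j+\tfrac14\|e_j\|^2\Big)\le\sum_jw_j\big(u_j(z_j)-u_j(z_{\bar j})\big)+O\big((1+\chi_0)\epsilon^2\big).\tag{13}$$

*Step 3: comparing opposite directions.* Apply Lemma 5.3 to $z_j$ and $z_{\bar j}$ for each $j$ with $w_j>0$. Since $w_j\le Cr(x_j)$, we have $w_j^2p_j^2=O(R(z_j)+R(z_{\bar j})+1/T)=O(\epsilon^2)$. The sum on the right of (13) is therefore at most

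$$\tfrac14\sum_j\big(c_j+\|e_j\|^2\big)+\tfrac18\sum_{j:\,w_j>0}p_jw_j^2\chi_j(w_j)+O(\epsilon^2).$$

Moving the first term to the left of (13) completes the proof. ∎

### B.5 Proof of Lemma 5.5

We begin with three observations.

*Concavity in the budget.* On $[\rho_0/2,\infty)^m$, the function $\Phi$ is concave and $(2/\rho_0)$-Lipschitz in each coordinate. In particular, $\omega_0$ is nonnegative and nondecreasing.

*Semiconvexity in the kernel.* By Lemma 3.1, $0\le\kappa\lambda_i^*\le\sigma/m$, so $y\in[-1,1]^m$. Regard $y$ as a free parameter in this cube, so that $\omega_j(w,p)$ is a function of $(P,y)$. Fix $y$ and $j$, and write $\psi_p=\psi_{j,p}$. Optimizing over $d$ shows that $\psi_p$ is the supremum, over the plans $z=(\pi,0)$ with $\bar q_z(x_j)\le p$, of

$$\xi\mapsto F_{P+\xi v_j}(z)-\frac1{2\kappa}\big\|(G_{P+\xi v_j}(z)-y)_+\big\|^2.$$

By (1), each of these functions is $O(p)$-Lipschitz on $|\xi|\le1+8/\kappa$, and it becomes convex when $mp^2\xi^2/(2\kappa)$ is added. Hence

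$$\tilde\psi_p(\xi)=\psi_p(\xi)+\frac{mp^2\xi^2}{2\kappa}$$

is convex, and both $\psi_p$ and $\tilde\psi_p$ are $O(p)$-Lipschitz on that interval.

The kernels on the line are $P+\xi v_j$ with $\xi$ in an interval $I\subseteq[-1,1]$. Moving along the line translates $\psi_p$, and $\psi_p\le\psi_1$. Thus, at the pair $(P+\xi v_j,y)$,

$$\omega_j(w,p)\le\tilde\psi_p(\xi+W)+\tilde\psi_p(\xi-W)-2\tilde\psi_p(\xi),\qquad W=8w/\kappa.\tag{14}$$

*Change of variables.* Fix $P$, and regard $\lambda^*$ and $y$ as functions of $\rho$. Concavity gives $(\lambda^*(\rho)-\lambda^*(\rho'))\cdot(\rho-\rho')\le0$, and therefore $\|y(\rho)-y(\rho')\|\ge\|\rho-\rho'\|$. The map $\rho\mapsto y$ thus has a $1$-Lipschitz inverse on its image. Such a map does not increase volume, so for every measurable set $Z$,

$$\operatorname{vol}\{\rho:y(\rho)\in Z\}\le\operatorname{vol}(Z).\tag{15}$$

*Part (a).* The Lipschitz bounds give $\omega_0(\epsilon)=O(\epsilon)$ and $\omega_j(w,p)=O(pw)$.

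*Part (b).* Applying (F3) in each coordinate gives $\mathbb E\,\omega_0(\epsilon)=O(\epsilon^2)$. By monotonicity, $\chi_0\le4\sum\omega_0(\epsilon)/\epsilon^2$, where the sum is over the $O(\ln T)$ values $\epsilon=2^{-k}\rho_0\ge T^{-1/2}$ with $k\ge1$. This proves the first claim.

The vector $y$ lies in the cube $Q$ obtained by extending each side of the cube of $\rho$ downward by $\sigma/m$. Its volume is at most $3\sigma^m$. By (15), the conditional law of $y$ given $P$ is at most three times the uniform law on $Q$. At the cost of a factor $3$, we may therefore take $y$ to be uniform on $Q$ and independent of $P$.

Now condition on $y$ and on the line $P+\mathbb Rv_j$. By (14) and (F3), the conditional mean of $\omega_j(w,p)$ is $O(\phi_jpw^2)$. Taking expectations, dividing by $pw^2$ and summing over $p\in\mathcal W$ proves the second claim.

*Part (c).* By (F3) and Fubini's theorem, $\omega_0(\epsilon)/\epsilon^2$ is bounded for almost every $\rho$. For $\chi_j$, by (15) and Fubini's theorem it suffices to fix $y$ and a line. We must show that $\omega_j(w,p)/(pw^2)$ is bounded over all powers of two $w,p\le1$, at almost every $\xi\in I$. By (1), $\psi_0$ is constant. Let $Z=\{\xi\in I:\psi_1(\xi)=\psi_0\}$.

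Suppose that $\xi\notin Z$, so that $\psi_1(\xi)>\psi_0$. Let $p_*$ be the least positive probability with which a deterministic policy visits $x_j$. A plan with $\bar q_z(x_j)\le p$ uses such policies with total probability at most $p/p_*$. Replacing them by declining shows that $\psi_p(\xi)\to\psi_0$ as $p\to0$. Since $\psi_p$ is $O(p)$-Lipschitz, $\omega_j(w,p)=0$ for all small $p$ and all $w\le1$. For each of the finitely many remaining $p$, the ratio is bounded by (14) and (F3), outside a null set of $\xi$.

Suppose instead that $\xi\in Z$ is a density point of $Z$, as almost every point of $Z$ is. For small $W$, the set $Z$ meets both $[\xi+W,\xi+2W]$ and $[\xi-2W,\xi-W]$. On $Z$ we have $\psi_p=\psi_0$ for every $p$. Convexity of $\xi'\mapsto\psi_p(\xi')+mp^2(\xi'-\xi)^2/(2\kappa)$ then gives

$$\psi_p(\xi\pm W)\le\psi_0+2mp^2W^2/\kappa.$$

So $\omega_j(w,p)=O(pw^2)$ for all $p$ and all small $w$. For the remaining $w$, use $\omega_j(w,p)=O(pw)$. ∎

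## C PROOFS OF THE UPPER BOUNDS

**Proof of Theorems 1 and 2.** If $\tau\ge1$, then $B_{\tau+1}\le B_\tau\le\frac32(T-\tau+1)\mathbf 1$ by Step 1 of the algorithm. The same bound on $B_{\tau+1}$ is trivial if $\tau=0$. Thus term (I) of (6) is at most $O(T-\tau+1)$.

Both terms of (6) are always at most $O(T)$, so the complement of $\mathcal E$ contributes $O(1)$. On $\mathcal E$, we sum Lemma 5.4 over $t$ and use parts (b) and (c) of Lemma 5.1. This gives, for every instance,

$$\mathrm{Regret}_T(P,\rho)\le O\Big((1+\chi_0)\iota^2+\sum_{j\text{ active}}\ \sum_{w\in\mathcal W}\min\{\iota,Tw^2\}\,\chi_j(w)\Big).$$

Both $\iota$ and $|\mathcal W|$ are $O(\ln T)$. Theorem 1 now follows from Lemma 5.5(b). The first claim of Theorem 2 follows from Lemma 5.5(a), since $\min\{\iota/w,Tw\}\le\sqrt{\iota T}$. The second follows from Lemma 5.5(c), applied with $\rho_0=1/2,1/3,\dots$ ∎

**Proof of Corollary 1.** Replace each step by $2m+4$ steps. In the first, the action is chosen. The later states record $(s,a)$ and have one available action. For each of the $m+1$ entries $\theta$ of $\mathbb E(f_t,g_t)$ at $(s,a,h)$, the process draws a Bernoulli$(\theta)$ bit, collects it as reward or consumption, and forgets it. The last step applies the original row.

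This MDP has the enlarged kernel, a single known request, and budget rate $\rho/(2m+4)$. Its policies are those of the original MDP, with the same expected rewards and consumptions. Its value of OPT is therefore at least the expected reward of the static benchmark.

Run Algorithm 1 on this MDP. After each real episode, draw each bit with the observed entry of $\gamma_t$ as its mean, and use the real consumption in Step 4. The real trajectory is independent of $\gamma_t$. Hence the successive samples of each row are i.i.d. with the correct law. The conditional visit probabilities, and the conditional means of the reward and of $Y_t$, also agree with those of the enlarged MDP. Together with boundedness, these are the only properties of the trajectories used in (6) and in Lemmas 3.2 and 5.1. The proof of Theorem 1 thus applies. ∎

## D PROOFS OF THE LOWER BOUNDS

In both proofs the states are $+$ and $-$, and each episode starts in $+$.

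**Proof of Theorem 3.** Let $g=0$, and let $\rho$ be uniform on $[\frac12,1]$. At step 1, action $0$ earns $\frac12$ and moves to $-$. Action $1$ earns nothing and moves to $+$ with probability $\theta$, which is uniform on $[\frac14,\frac34]$. At step 2, state $+$ earns $1$ and state $-$ earns $0$. All other rows are deterministic.

Fix $\delta\in[T^{-1/4},\frac14]$. Let $\mathcal R_\pm$ be the regret when $\theta=\frac12\pm\delta$, and let $N$ be the number of episodes that start with action $1$. Then $\mathcal R_-\ge\delta\,\mathbb E_-N$ and $\mathcal R_+\ge\delta\,\mathbb E_+(T-N)$.

The laws of the two histories satisfy $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le22\delta^2\,\mathbb E_-N\le22\delta\mathcal R_-$. Applying (F4) to the event $N\ge T/2$ gives

$$\mathcal R_-+\mathcal R_+\ge\tfrac14T\delta\exp(-22\delta\mathcal R_-).$$

Thus $X=\delta(\mathcal R_-+\mathcal R_+)$ satisfies $\exp(23X)\ge X\exp(22X)\ge\sqrt T/4$. The expected regret is therefore at least

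$$2\int_{T^{-1/4}}^{1/4}\frac{\ln(\sqrt T/4)}{23\,\delta}\,d\delta=\Omega(\ln^2T).\qquad∎$$

**Proof of Theorem 4.** A served request moves to $+$ with probability $\theta$ and to $-$ otherwise. Let $\delta=T^{-1/2}/2$. There are three equally likely types, all of which consume their resources at step 1.

- Type 1 uses one unit of resource 1 and earns $1$ if the second state is $+$.
- Type 2 uses one unit of resource 2 and earns $1$ if the second state is $-$.
- Type 3 uses one unit of each resource. It earns $1$ at step 1 and $\delta$ at step 2.

The budgets are $C_i=2T\rho_i\in[T/5,2T/9]$. Serving $n_1,n_2,n_3$ requests of the three types in expectation earns

$$\theta(n_1+n_3)+(1-\theta)(n_2+n_3)+\delta n_3.\tag{16}$$

With probability $1-\exp(-\Omega(T))$, each type arrives at least $2T/9$ times. The clairvoyant can then exhaust both budgets with $n_3=\min\{C_1,C_2\}$. Hence

$$\mathbb E[\mathrm{OPT}]\ge\theta C_1+(1-\theta)C_2+\delta T/5-o(1).$$

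Let $\theta_t^-$ and $\theta_t^+$ be the extreme values allowed by $\mathcal P_t$, and suppose that $\theta_t^+-\theta_t^->\delta$. If the method would serve type 3 with positive probability in episode $t$, then

$$\lambda_{t,1}+\lambda_{t,2}\le1+\delta<\theta_t^++(1-\theta_t^-).$$

So type 1 or type 2 has a strictly positive optimistic profit and would be served for certain. The types are equally likely, and stopping interrupts at most one episode. It follows that $n_3\le n_1+n_2+o(T)$.

The budgets give $n_1+n_2+2n_3\le4T/9$, so $n_3\le4T/27+o(T)$. By (16), the regret is at least

$$\Big(\frac15-\frac4{27}-o(1)\Big)\delta T=\Big(\frac7{270}-o(1)\Big)\sqrt T.\qquad∎$$

The confidence sets of Lee et al. satisfy the hypothesis of Theorem 4. They are intervals around the empirical frequency $\bar\theta$, of radius at least $2\sqrt{\min\{\bar\theta,1-\bar\theta\}/T}$, and they contain $\theta$ with probability $1-o(1)$. If $\bar\theta\in[\frac18,\frac78]$, this radius suffices for large $T$. Otherwise $|\bar\theta-\theta|\ge\frac18$.

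## E STANDARD INEQUALITIES

Besides the inequalities of Hoeffding and Azuma and the maximal inequality for nonnegative supermartingales, we use the following facts.

**(F1)** If $\hat p$ is the mean of $N$ independent Bernoulli$(p)$ variables, then $\mathbb P[|\sqrt{\hat p}-\sqrt p|>r]\le2\exp(-Nr^2)$. This follows from Chernoff's bound (Lattimore and Szepesvári, 2020, Chapter 10) and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$.

**(F2)** (Hardy, Littlewood and Pólya, 1952, Theorem 331.) For $a_i\ge0$,

$$\sum_{l\ge1}\Big(\sum_{i\ge l}\frac{a_i}i\Big)^2\le4\sum_ia_i^2.$$

**(F3)** Let $h$ be convex and $L$-Lipschitz on $[a-W,b+W]$. Then

$$\int_a^b\big(h(\xi+W)+h(\xi-W)-2h(\xi)\big)\,d\xi\le2LW^2.$$

Indeed, the integrand is the convolution of $(W-|\cdot|)_+$ with the measure $h''$, whose mass is at most $2L$. Moreover, a convex function has a second-order Taylor expansion at almost every point.

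**(F4)** (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2.) For probability measures $\mathbb P,\mathbb Q$ and any event $E$,

$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb Q)).$$
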